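# Vector-Valued Graph Trend Filtering Is a Linear Filter up to One Channel of Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how nonlinear vector-valued graph trend filtering is when each node carries $d$ channels. We show that the estimate is close to the output of one deterministic weighted Laplacian smoother, applied to every channel. For the $\ell_1$ penalty, the expected squared distance between the two, summed over all channels, is at most the noise energy of a single channel. This holds for every graph, order, signal and tuning parameter, with no logarithmic factor and no relation between $d$ and the size of the graph. The result extends to SCAD and MCP under the usual curvature condition. For $\ell_1$ and MCP, its constant is optimal on every graph up to a factor $1-1/d$. As a consequence, we obtain a deterministic formula for the root mean squared error, accurate to $O(\sigma/\sqrt d)$ at noise level $\sigma$. A second bound shows that the nonlinear part is negligible next to the usual oracle bound once $d\gg\log n$, where $n$ is the number of nodes.

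## I. Introduction

There are two standard ways to denoise a signal on a graph. Laplacian smoothing penalizes squared graph differences. It is linear, so its bias and variance are explicit. Graph trend filtering (GTF) [2] penalizes absolute differences. It adapts to local changes in smoothness and can attain rates that no fixed linear smoother attains [3], but its error on a general graph is known mainly through upper bounds.

Varma, Lee, Kovačević and Chi [1] extended GTF to signals with $d$ channels per node and to non-convex penalties. Their estimator, *vector-GTF*, penalizes the Euclidean length of each graph difference, so that the channels choose their discontinuities together. Its output is a weighted Laplacian smoothing of the data, with weights that depend on the data. We ask how much of this dependence is on the noise. Can the weights be replaced by deterministic ones, and how many channels does that take?

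One might expect to need more channels than nodes. The weights are a function of the $n\times n$ Gram matrix of the data, which is singular for $d<n$ and far from its mean. We show that the size of the graph plays no role. Our contributions are as follows.

- We construct a deterministic filter $H$ for which the $\ell_1$ vector-GTF estimate $\widehat B$ from data $Y$ satisfies
$$\mathbb E\|\widehat B-HY\|_{\rm F}^2\le \sigma^2 n .$$
The total noise energy is $\sigma^2nd$. We extend the bound to non-convex penalties and to correlated and non-Gaussian noise, and prove a matching lower bound on every graph.
- We show that the squared distance is also smaller than the oracle bound of [1] by a factor of order $\sqrt{\log n/d}$.
- On symmetric graphs with stationary signals, we show that $\ell_1$, SCAD and MCP all reduce to ordinary Laplacian smoothing. On the cycle, we compute the exact constant in the residual noise.

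Section II discusses earlier work. Section III recalls vector-GTF, and Section IV constructs the filter. Section V states the results, and Section VI concludes. The proofs are in the Appendix.

We write $X_\ell$ for the $\ell$-th row of a matrix $X$, and $X_T$ for the rows indexed by $T$. The spectral and Frobenius norms are $\|X\|$ and $\|X\|_{\rm F}$, and $\|X\|_{2,1}=\sum_\ell\|X_\ell\|_2$. We identify $\mathbb R^{n\times p}$ with $\mathbb R^n\otimes\mathbb R^p$, so that $(F\otimes I)X=FX$.

## II. Related Work and Connections

Error bounds for scalar GTF appear in [2], [4], [5], and pointwise representations for order zero in [6]. For vector-valued signals, [1] gives an oracle inequality and [7] gives recovery conditions. Exact risk formulas are known for convex denoisers in the limit of small noise [8]. Our formula applies at every noise level.

Writing a total variation estimate as a reweighted quadratic smoother is a classical device [9], [10]. For multiple measurement vectors, it is known that $\ell_{2,1}$-regularized least squares is a linear filter determined by the sample covariance [11], [12]. These works are the closest in spirit to ours, and the definition of $H$ follows their viewpoint. Bleakley and Vert [13] studied change-point recovery by the group fused LASSO as $d\to\infty$ on a fixed path. Large-block limits of block soft thresholding, where the groups do not interact, appear in [14]. What is new here is a sharp comparison at finite $d$ that is uniform over graphs of all sizes.

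The main step is an inequality for the Jacobian of the estimator. Formulas for such Jacobians are known [15], and their trace is explicit for the group LASSO with orthogonal design [16]. We bound the trace for an arbitrary difference operator, using the inequalities of Kadison and Choi for positive maps [17]. We then reveal the noise gradually along a Brownian motion, a standard method that also underlies the mean-field bounds of [18].

## III. Vector-Valued GTF with Non-convex Penalties

Let $G$ be a graph with $n$ nodes, at least one edge, and $C_G$ connected components. Let $\Delta$ be its oriented incidence matrix and $L=\Delta^\top\Delta$ its Laplacian. The difference operator of order $k$ is $D=\Delta L^{k/2}$ for even $k$, and $D=L^{(k+1)/2}$ for odd $k$. It has $r$ rows, indexed by edges or by nodes respectively, and $D^\top D=L^{k+1}$. Unless stated otherwise, we observe
$$Y=B^\star+E\in\mathbb R^{n\times d},\qquad E_{ij}\ \text{i.i.d. } \mathcal N(0,\sigma^2).\tag{1}$$

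For an input $X$ with $n$ rows and any number of columns, define
$$f(B;X)=\tfrac12\|X-B\|_{\rm F}^2+h(DB),\qquad h(Z)=\sum_{\ell}\rho(\|Z_\ell\|_2).$$

**Assumption 1.** The penalty $\rho$ is continuous, non-decreasing and concave on $[0,\infty)$, and differentiable on $(0,\infty)$, with $\rho(0)=0$ and $\rho'(0+)=\lambda\in(0,\infty)$. The function $\rho(t)+\mu t^2/2$ is convex for some $\mu\ge0$ with
$$\alpha:=1-\mu\|D\|^2>0 .$$

Apart from concavity, these are the conditions of [1, Theorem 1]. They cover $\ell_1$, that is $\rho(t)=\lambda t$, with $\mu=0$. For large enough $\gamma$, they also cover

- MCP, where $\rho'(t)=(\lambda-t/\gamma)_+$ and $\mu=1/\gamma$;
- SCAD, where $\rho'(t)=\min\{\lambda,(\gamma\lambda-t)_+/(\gamma-1)\}$, $\gamma\ge2$ and $\mu=1/(\gamma-1)$.

Put
$$K=I-\mu L^{k+1},\qquad \|X\|_K^2=\operatorname{tr}(X^\top KX),\qquad n_\mu=\operatorname{tr}K^{-1}-C_G .$$
Then $\|X\|_K^2\ge\alpha\|X\|_{\rm F}^2$ and $n_\mu\le(n-C_G)/\alpha$. For $\ell_1$, we have $K=I$ and $n_\mu=n-C_G$.

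The function $f(B;X)-\frac12\|B\|_K^2$ is convex in $B$. Hence $f(\cdot;X)$ has a unique stationary point $\mathcal P(X)$, and
$$f(B;X)\ge f(\mathcal P(X);X)+\tfrac12\|B-\mathcal P(X)\|_K^2 .\tag{2}$$
Adding two instances of (2) gives
$$\|\mathcal P(X)-\mathcal P(X')\|_K^2\le\langle X-X',\mathcal P(X)-\mathcal P(X')\rangle ,\tag{3}$$
so $\mathcal P$ is $1/\alpha$-Lipschitz. The vector-GTF estimate is $\widehat B=\mathcal P(Y)$.

## IV. The Equivalent Linear Filter

Let $S=\mathbb E[YY^\top]$. Under (1), $S=B^\star B^{\star\top}+d\sigma^2I$.

**Definition 1 (Equivalent filter).** For nonsingular $S$, let
$$H=\mathcal P(S^{1/2})\,S^{-1/2}.$$

Thus $H$ is obtained from one deterministic vector-GTF problem with $n$ channels. To describe it, let
$$m_\ell=\|D_\ell HS^{1/2}\|_2=\big(\mathbb E\|D_\ell HY\|_2^2\big)^{1/2}.$$
The stationarity condition says that $I-H=D^\top U$ for some $U\in\mathbb R^{r\times n}$ with
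$$U_\ell=w_\ell D_\ell H,\quad w_\ell=\frac{\rho'(m_\ell)}{m_\ell}\quad\text{if }m_\ell>0,\qquad\quad U_\ell SU_\ell^\top\le\lambda^2\quad\text{if }m_\ell=0.\tag{4}$$
By uniqueness, these conditions characterize $H$.

Set $w_\ell=\infty$ when $m_\ell=0$. By (4), $Hy$ minimizes $\|y-\beta\|_2^2+\sum_\ell w_\ell(D_\ell\beta)^2$ for every $y\in\mathbb R^n$, where an infinite weight imposes the constraint $D_\ell\beta=0$. In this sense,
$$H=(I+D^\top WD)^{-1},\qquad W=\operatorname{diag}(w_\ell),$$
and $0\preceq H\preceq I$.

The penalty enters only through the rule $w_\ell=\rho'(m_\ell)/m_\ell$. The $\ell_1$ penalty leaves a positive weight on every difference. SCAD and MCP remove those with $m_\ell\ge\gamma\lambda$.

## V. Theoretical Guarantees

Assumption 1 is in force throughout.

### A. Distance to the Equivalent Filter

**Theorem 1 (Linearity up to one channel).** Let $Y=\mathcal Y(\xi)$, where $\xi$ is a standard Gaussian vector and $\mathcal Y$ is $\sigma$-Lipschitz into $(\mathbb R^{n\times d},\|\cdot\|_{\rm F})$. Suppose that $S$ is nonsingular. Then
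$$\mathbb E\|\widehat B-HY\|_K^2\le\sigma^2n_\mu .\tag{5}$$
In particular,
$$\frac{\mathbb E\|\widehat B-HY\|_{\rm F}^2}{nd}\le\frac{\sigma^2}{\alpha^2d}.$$

The hypothesis includes (1), with no condition on $B^\star$. It also allows Gaussian noise that is correlated across nodes and channels, with covariance at most $\sigma^2I$, and independent uniform noise.

The triangle inequality in $L^2$ turns Theorem 1 into a two-sided formula for the error.

**Corollary 1 (Risk formula).** Under (1),
$$\left|\sqrt{\frac{\mathbb E\|\widehat B-B^\star\|_{\rm F}^2}{nd}}-\sqrt{\frac{\|(I-H)B^\star\|_{\rm F}^2}{nd}+\frac{\sigma^2\|H\|_{\rm F}^2}{n}}\right|\le\frac{\sigma}{\alpha\sqrt d}.$$

**Remark 1.** There is no conflict with lower bounds for linear smoothers [3], because $H$ depends on $B^\star B^{\star\top}$. Vector-GTF adapts to the signal by selecting a filter. Theorem 1 says that the noise has little influence on this selection.

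The reason is the following inequality. The Hessian of $\rho(\|z\|_2)$ is a multiple of the identity, except in the single direction $z/\|z\|_2$. There are $r$ exceptional directions in all, and $r$ can be of order $n^2$. Their combined effect is nevertheless largest when they all lie in the same channel.

**Proposition 1 (Trace inequality).** Let $w_\ell\in[0,\infty)$ and $0\le c_\ell\le w_\ell+\mu$, and let $u_1,\dots,u_r\in\mathbb R^p$ be unit vectors. Put $F=(I+D^\top WD)^{-1}$ and
$$J=\Big(F^{-1}\otimes I_p-\sum_\ell c_\ell\,D_\ell^\top D_\ell\otimes u_\ell u_\ell^\top\Big)^{-1}.\tag{6}$$
Then $N=J-F\otimes I_p$ is positive semidefinite, and
$$\operatorname{tr}N\le\operatorname{tr}(K^{-1}-F)\le n_\mu .$$

### B. Optimality of the Constant

No other choice of filter improves the worst case of (5) by more than a factor $1-1/d$, whatever the graph.

**Theorem 2 (Matching lower bound).** Fix $G$, $k$, $d$ and $\sigma$. Let $\rho$ be $\ell_1$ with $\mu=0$, or MCP with $\mu=1/\gamma$. Under (1),
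$$\Big(1-\frac1d\Big)\sigma^2n_\mu\le\sup_{B^\star,\,\lambda}\ \inf_{F\in\mathbb R^{n\times n}}\mathbb E\|\widehat B-FY\|_K^2\le\sigma^2n_\mu .$$

Since $n_\mu\to\infty$ as $\alpha\downarrow0$, the constant in Theorem 1 must depend on the curvature of the penalty.

### C. Comparison with the Oracle Inequality

Corollary 1 identifies the mean squared error when it is large compared with $\sigma^2/(\alpha^2d)$. For very smooth signals, the error can be smaller than this. We therefore give a second bound, which scales with the oracle inequality.

As in [1], let the compatibility factor $\kappa_T$ be the largest constant such that $\kappa_T\|(DB)_T\|_{2,1}\le\sqrt{|T|}\,\|B\|_{\rm F}$ for all $B\in\mathbb R^{n\times d}$, with $\kappa_\varnothing=1$. Define
$$\nu=\min\Big\{\|I-D^\top V\|_{\rm F}^2:\ V\in\mathbb R^{r\times n},\ \max_\ell\|V_\ell\|_2\le\frac{\lambda}{10\sigma\sqrt d}\Big\},$$
$$\mathcal R=\inf_{B,\,T}\Big\{\|B-B^\star\|_{\rm F}^2+h((DB)_{T^c})+\frac{\lambda^2|T|}{\kappa_T^2}\Big\}+\sigma^2d\,\nu .$$

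Let $\zeta_k$ be the largest column norm of $D^\dagger$. If $\lambda\ge10\sigma\zeta_k\sqrt d$, then $V=(D^\dagger)^\top$ is feasible and $\nu=C_G$. In that case $\mathcal R$ has the form of the bound in [1, Theorem 1]. The definition of $\nu$ also allows smaller $\lambda$.

**Theorem 3 (Relative bound).** Assume (1), and let $\rho$ be $\ell_1$, SCAD or MCP. Fix $\delta\in(0,1)$, and suppose that
$$\eta:=\frac{1+\sqrt{2\log(6r/\delta)}}{\sqrt d}\le\frac1{40}.$$
Then, with probability at least $1-\delta$,
$$\|\widehat B-B^\star\|_{\rm F}^2\le C\mathcal R\qquad\text{and}\qquad\|\widehat B-HY\|_K^2\le C\eta\,\mathcal R ,$$
where $C$ is an absolute constant.

The first inequality is an oracle inequality of the familiar kind, included for comparison. Suppose that it has the right order, that $\alpha$ is bounded below, and that $d\gg\log n$. The second inequality then shows that the losses of $\widehat B$ and $HY$ have ratio tending to one.

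### D. Symmetric Graphs

Under symmetry, the filter is determined by a single number.

**Corollary 2 (Reduction to Laplacian smoothing).** Suppose that a group of automorphisms of $G$ leaves $S$ invariant, and acts transitively on the edges (even $k$) or on the nodes (odd $k$). Then $H=(I+wL^{k+1})^{-1}$, where $w$ solves
$$w\,m(w)=\rho'(m(w)),\qquad m(w)^2=\frac1r\operatorname{tr}\big[L^{k+1}(I+wL^{k+1})^{-2}S\big].\tag{7}$$
If (7) has no solution in $[0,\infty)$, then $w=\infty$ and $H$ projects onto the null space of $D$.

The corollary applies to cycles, square tori, hypercubes and complete graphs. The matrix $S$ is invariant if, for example, the channels are all the images of one scalar signal under the group. That signal may be piecewise constant. Coupling the channels then removes the local adaptivity of GTF, up to the error in Theorem 1. Non-convexity does not restore it, since the $\ell_1$ penalty at level $\rho'(m(w))$, or at level $\lambda$ if $w=\infty$, has the same equivalent filter.

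Combining Corollary 2 with Theorem 3 gives exact constants with little more than logarithmically many channels.

**Corollary 3 (Residual noise on the cycle).** Let $G$ be the $n$-cycle, and take $k=0$, $B^\star=0$ and the $\ell_1$ penalty with $\lambda=\theta\sigma\sqrt d$. If $\theta\to\infty$, $\theta^2/n\to0$ and $d/\log n\to\infty$, then
$$\frac{\|\widehat B\|_{\rm F}^2}{nd}=(1+o_P(1))\,\frac{\sigma^2}{16\,\theta^2}.$$

The one-channel analogue of this quantity is the energy of the taut string around a Brownian path, studied in [19].

## VI. Conclusions

Vector-GTF differs from a deterministic weighted Laplacian smoother by about one channel of noise, however large the graph is. This reduces its error analysis to a bias–variance calculation, in which the penalty acts as a rule for choosing weights.

Our results require $\mu\|D\|^2<1$. The smaller values of $\gamma$ used in the experiments of [1] lie outside this range, where there can be several stationary points. It remains open whether the one reached from an $\ell_1$ warm start typically has a deterministic linear equivalent.

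## Appendix

### A. Proof of Proposition 1

The matrix inverted in (6) lies between $K\otimes I\succ0$ and $F^{-1}\otimes I$. Hence $J$ exists and $N\succeq0$. Since $J$ increases with each $c_\ell$, we may take $c_\ell=w_\ell+\mu$. By continuity, we may also assume that every $w_\ell>0$. Put
$$\Lambda=W+\mu I,\qquad M=DFD^\top,\qquad\Omega=\Lambda^{-1}-M .$$
Since $F^{-1}-D^\top\Lambda D=K\succ0$, taking Schur complements shows that $\Omega\succ0$.

Let $P:\mathbb R^r\to\mathbb R^r\otimes\mathbb R^p$ be the isometry $e_\ell\mapsto e_\ell\otimes u_\ell$. For $A\in\mathbb R^{r\times r}$, write
$$\overline A=P^\top(A\otimes I)P=\big(A_{\ell j}\langle u_\ell,u_j\rangle\big)_{\ell,j}.$$
This map fixes diagonal matrices, and it preserves diagonal entries and positive definiteness. It also satisfies
$$\overline{MWM}\succeq\overline M\,W\,\overline M,\qquad(\overline\Omega)^{-1}\preceq\overline{\Omega^{-1}} .\tag{8}$$
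The first inequality follows from $W\otimes I\succeq PWP^\top$. For the second, apply the map blockwise to $\begin{pmatrix}\Omega&I\\I&\Omega^{-1}\end{pmatrix}\succeq0$ and take a Schur complement.

The sum in (6) equals $(D^\top\otimes I)P\Lambda P^\top(D\otimes I)$. The identity $F(I+D^\top WD)F=F$ gives $DF^2D^\top=M-MWM$. By the Woodbury identity and (8),
$$\operatorname{tr}N=\operatorname{tr}\big[(\overline\Omega)^{-1}(\overline M-\overline{MWM})\big]\le\operatorname{tr}\big[(\overline\Omega)^{-1}(\overline M-\overline M\,W\,\overline M)\big].\tag{9}$$
Substitute $\overline M=\Lambda^{-1}-\overline\Omega$ and use $\Lambda^{-1}-W\Lambda^{-2}=\mu\Lambda^{-2}$. The right side of (9) becomes $\phi(\overline\Omega)$, where
$$\phi(A)=\mu\operatorname{tr}(\Lambda^{-2}A^{-1})-\operatorname{tr}(WA)+2\operatorname{tr}(W\Lambda^{-1})-r .$$
Since $W$ and $\Lambda$ are diagonal, the second inequality in (8) gives $\phi(\overline\Omega)\le\phi(\Omega)$.

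Now consider the special case $p=1$, $u_\ell=1$. There $\overline A=A$, (9) is an equality, and $J=K^{-1}$. This shows that $\phi(\Omega)=\operatorname{tr}(K^{-1}-F)$. Finally, $F\succeq0$ is the identity on the null space of $D$, so $\operatorname{tr}F\ge C_G$. ∎

### B. Proof of Theorem 1

*Step 1: reduction to a Jensen gap.* The function $\varphi(x)=\rho(\sqrt x)$ is concave and non-decreasing. For $\Sigma\succeq0$ and $F\in\mathbb R^{n\times n}$, let
$$\psi(F,\Sigma)=\tfrac12\operatorname{tr}\big[(I-F)\Sigma(I-F)^\top\big]+\sum_\ell\varphi(D_\ell F\Sigma F^\top D_\ell^\top),$$
and let $\Psi(\Sigma)=\inf_F\psi(F,\Sigma)$. Note that $f(FX;X)=\psi(F,XX^\top)$. Projecting the rows of $B$ onto the row space of $X$ does not increase $f(B;X)$. Therefore, for any number of columns,
$$\min_Bf(B;X)=\Psi(XX^\top).\tag{10}$$
In particular, $\psi(H,S)=\Psi(S)$. Since $\psi(H,\cdot)$ is concave, $\mathbb Ef(HY;Y)\le\Psi(S)$. Then (2) gives
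$$\tfrac12\,\mathbb E\|\widehat B-HY\|_K^2\le\Psi(S)-\mathbb E\Psi(YY^\top).$$
It remains to prove that
$$\Psi(S)-\mathbb E\Psi(YY^\top)\le\tfrac12\sigma^2n_\mu .\tag{11}$$

*Step 2: smoothing.* Let $\tilde\rho(t)$ be the average of $\rho(t+s)$ against a smooth probability density supported on $s\in[0,\varepsilon]$. Put $\varphi_\varepsilon(x)=\tilde\rho(\sqrt{x+\varepsilon^2})$. This function is smooth, concave and non-decreasing. The map $z\mapsto\varphi_\varepsilon(\|z\|_2^2)+\frac\mu2\|z\|_2^2$ is convex, because $\tilde\rho(t)+\mu t^2/2$ is convex and non-decreasing.

Moreover, $|\varphi_\varepsilon-\varphi|\le2\lambda\varepsilon$. Replacing $\varphi$ by $\varphi_\varepsilon$ therefore changes $\Psi$ by at most $2r\lambda\varepsilon$, and it preserves (2) and (10). So it suffices to prove (11) for $\varphi_\varepsilon$, which we now call $\varphi$.

*Step 3: derivatives of $\Psi$.* The gradient of $z\mapsto\varphi(\|z\|_2^2)$ is $wz$, and its Hessian is $wI-c\,uu^\top$. Here
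$$w=2\varphi'(\|z\|_2^2),\qquad c=-4\|z\|_2^2\,\varphi''(\|z\|_2^2),\qquad u=z/\|z\|_2,$$
with $u$ an arbitrary unit vector at $z=0$. Step 2 gives $w\ge0$ and $0\le c\le w+\mu$.

Evaluate these quantities at the rows of $D\mathcal P(X)$, and let $F_X$ and $N_X$ be the resulting matrices in Proposition 1. Stationarity gives $\mathcal P(X)=F_XX$. By the inverse function theorem, $\mathcal P$ is smooth, with Jacobian $F_X\otimes I+N_X$. Hence the function of $X$ in (10) has gradient $(I-F_X)X$ and Hessian $(I-F_X)\otimes I-N_X$.

Taking $X=\Sigma^{1/2}$ shows that $\Psi$ is continuous on $\Sigma\succeq0$ and smooth on $\Sigma\succ0$. When $XX^\top\succ0$, the chain rule gives
$$\nabla\Psi(XX^\top)=\tfrac12(I-F_X).$$
In particular, $\Psi$ is Lipschitz. Now differentiate (10) twice along $X+sZ$. The term $2\langle\nabla\Psi,ZZ^\top\rangle$ cancels $\langle Z,(I-F_X)Z\rangle$, leaving
$$\nabla^2\Psi(XX^\top)[A,A]=-\langle Z,N_XZ\rangle,\qquad A=XZ^\top+ZX^\top .\tag{12}$$

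*Step 4: revealing the noise.* Let $(b_t)$ be a standard Brownian motion in $\mathbb R^q$ with $b_1=\xi$, and let $\xi'$ be an independent copy of $\xi$. Fix $\tau>0$ and define
$$\Sigma(t,x)=\tau I+\mathbb E\big[\mathcal Y(x+\sqrt{1-t}\,\xi')\,\mathcal Y(x+\sqrt{1-t}\,\xi')^\top\big].$$
Then $S_t=\Sigma(t,b_t)\succeq\tau I$ is a continuous square-integrable martingale from $S+\tau I$ to $YY^\top+\tau I$. For $t<1$,
$$\mathrm dS_t=\sum_{a=1}^q\partial_a\Sigma(t,b_t)\,\mathrm db_t^a .$$

Fix $t<1$ and $x$, and consider
$$X=\big(\mathcal Y(x+\sqrt{1-t}\,\xi'),\ \sqrt\tau I\big),\qquad Z_a=\big(\partial_a\mathcal Y(x+\sqrt{1-t}\,\xi'),\ 0\big).$$
The derivatives exist almost surely, since $\mathcal Y$ is Lipschitz. The rows of $X$ and of the $Z_a$ are finitely many elements of the Hilbert space $L^2(\xi';\mathbb R^d)\oplus\mathbb R^n$. In an orthonormal basis of their span, $X$ and the $Z_a$ become ordinary $n\times p$ matrices. They satisfy
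$$XX^\top=\Sigma(t,x),\qquad XZ_a^\top+Z_aX^\top=\partial_a\Sigma(t,x).$$

The Lipschitz condition gives $\|\sum_av_aZ_a\|_{\rm F}\le\sigma\|v\|_2$ for all $v\in\mathbb R^q$. By Proposition 1, whose bound does not depend on $p$,
$$0\le\sum_a\langle Z_a,N_XZ_a\rangle\le\sigma^2\operatorname{tr}N_X\le\sigma^2n_\mu .$$
By (12) and Itô's formula, the drift of $\Psi(S_t)$ lies in $[-\sigma^2n_\mu/2,\,0]$. The stochastic integral has mean zero because $\nabla\Psi$ is bounded. Hence $\Psi(S_0)-\mathbb E\Psi(S_t)\le t\sigma^2n_\mu/2$. Since $\Psi$ is Lipschitz, letting $t\uparrow1$ and $\tau\downarrow0$ proves (11). ∎

### C. Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, multiplying $B^\star$, $\lambda$ and $\sigma$ by a common factor multiplies $\widehat B$ by that factor. We may therefore fix $\lambda$ and let $\sigma\downarrow0$.

Discard any zero rows of $D$, and choose $\beta\in\mathbb R^n$ with $D_\ell\beta\ne0$ for all $\ell$. For small $s>0$, put
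$$B_0=s\beta e_1^\top,\qquad w_\ell=\frac{\lambda}{s|D_\ell\beta|}-\mu>0,\qquad F_s=(I+D^\top WD)^{-1}.$$
Take $B^\star=F_s^{-1}B_0$. Near each $s|D_\ell\beta|$ we have $\rho(t)=\lambda t-\mu t^2/2$, so stationarity gives $\mathcal P(B^\star)=B_0$.

By the inverse function theorem, $\mathcal P$ is differentiable at $B^\star$. Its Jacobian $J$ is (6) with $u_\ell=e_1$ and $c_\ell=w_\ell+\mu$. Thus $J$ acts as $K^{-1}$ on the first channel and as $F_s$ on the others.

Write $E=\sigma E_0$. Since $\mathcal P$ is Lipschitz, dominated convergence gives $(\widehat B-\mathbb E\widehat B)/\sigma\to JE_0$ in $L^2$. Centering does not increase a second moment. So, uniformly in $F$,
$$\begin{aligned}\frac1\sigma\big(\mathbb E\|\widehat B-FY\|_K^2\big)^{1/2}&\ge\big(\|K^{-1}-F\|_K^2+(d-1)\|F_s-F\|_K^2\big)^{1/2}-o(1)\\&\ge\sqrt{1-1/d}\;\|K^{-1}-F_s\|_K-o(1).\end{aligned}$$
As $s\downarrow0$, $F_s$ tends to the projection onto the null space of $D$. Therefore $\|K^{-1}-F_s\|_K^2\to n_\mu$. ∎

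### D. Proof of Theorem 3

*Step 1: a deterministic oracle inequality.* This step follows the standard pattern of [1], [4]. Suppose that $X=B^\circ+D^\top\Theta$ with $\max_\ell\|\Theta_\ell\|_2\le\lambda/4$. Fix $B$ and $T$, and put $\Gamma=\mathcal P(X)-B$. From $f(B+\Gamma;X)\le f(B;X)$,
$$\tfrac12\|\Gamma\|_{\rm F}^2\le\|B^\circ-B\|_{\rm F}\|\Gamma\|_{\rm F}+\tfrac\lambda4\|D\Gamma\|_{2,1}+h(DB)-h(DB+D\Gamma).$$
Since $\rho$ is non-decreasing and subadditive,
$$h(DB)-h(DB+D\Gamma)\le2h((DB)_{T^c})+2h((D\Gamma)_T)-h(D\Gamma).$$
Next, $\lambda t-\mu t^2/2\le\rho(t)\le\lambda t$. Together with $h\ge0$ and $\mu\|D\|^2<1$, this gives
$$h((D\Gamma)_T)\le\frac{\lambda\sqrt{|T|}}{\kappa_T}\|\Gamma\|_{\rm F},\qquad h(D\Gamma)\ge\tfrac12h(D\Gamma)\ge\tfrac\lambda2\|D\Gamma\|_{2,1}-\tfrac14\|\Gamma\|_{\rm F}^2 .$$
Combining these bounds and using $ab\le2a^2+b^2/8$ yields
$$\|\Gamma\|_{\rm F}^2+\lambda\|D\Gamma\|_{2,1}\le128\Big(\|B^\circ-B\|_{\rm F}^2+h((DB)_{T^c})+\frac{\lambda^2|T|}{\kappa_T^2}\Big).\tag{13}$$

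*Step 2: concentration.* An $a$-Lipschitz function $g$ of a standard Gaussian vector satisfies $\operatorname{Var}g\le a^2$ and $\mathbb P(|g-\mathbb Eg|>a\sqrt{2x})\le2e^{-x}$ [20, Theorems 3.20 and 5.6].

For a fixed matrix $A$, let $g=\|AY\|_{\rm F}$ or $g=\|AE\|_{\rm F}$, and let $m=(\mathbb Eg^2)^{1/2}$. The Lipschitz constant of $g$ is at most $\sigma\|A\|\le m/\sqrt d$. Also, $0\le m-\mathbb Eg\le\sqrt{\operatorname{Var}g}$. Hence
$$\mathbb P(|g-m|>\eta m)\le\delta/(3r).$$

Let $V$ attain $\nu$, and put $Q=I-D^\top V$. Apply the last bound to the following $2r+1$ norms:

- $\|D_\ell HY\|_2$ for each $\ell$ with $m_\ell>0$;
- $\|U_\ell Y\|_2$ for each $\ell$ with $m_\ell=0$;
- $\|V_\ell E\|_2$ for every $\ell$, and $\|QE\|_{\rm F}$.

With probability at least $1-\delta$, all of them satisfy $|g-m|\le\eta m$. We work on this event.

*Step 3: $\widetilde B=HY$ is nearly stationary.* By (4), $Y-\widetilde B=D^\top UY$. We claim that each $U_\ell Y$ is within $5\eta\lambda$ of the subdifferential of $\rho(\|\cdot\|_2)$ at $D_\ell\widetilde B$.

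If $m_\ell=0$, then $D_\ell\widetilde B=0$ and the subdifferential is the ball of radius $\lambda$. The claim follows from $\|U_\ell Y\|_2\le(1+\eta)\lambda$.

If $m_\ell>0$, put $x=\|D_\ell\widetilde B\|_2$, so that $|x-m_\ell|\le\eta m_\ell$. The distance is
$$\Big|\rho'(m_\ell)\frac{x}{m_\ell}-\rho'(x)\Big|\le\eta\lambda+|\rho'(m_\ell)-\rho'(x)| .$$
The last term vanishes for $\ell_1$. For SCAD and MCP, it vanishes when $m_\ell>2\gamma\lambda$. Otherwise it is at most $4\eta\lambda$, because $\rho'$ is $2/\gamma$-Lipschitz. This proves the claim.

Consequently, $\widetilde B=\mathcal P(Y-D^\top\Xi)$ for some $\Xi$ with $\max_\ell\|\Xi_\ell\|_2\le5\eta\lambda$. By (3),
$$\|\widehat B-\widetilde B\|_K^2\le5\eta\lambda\,\|D(\widehat B-\widetilde B)\|_{2,1}.\tag{14}$$

*Step 4: conclusion.* Put $B^\circ=B^\star+QE$, so that $Y=B^\circ+D^\top VE$. The rows of $VE$ and of $VE-\Xi$ have norm at most $(1+\eta)\lambda/10+5\eta\lambda\le\lambda/4$. Thus (13) applies to both $\widehat B$ and $\widetilde B$, with the same $B$ and $T$. Moreover,
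$$\|B^\circ-B\|_{\rm F}^2\le2\|B-B^\star\|_{\rm F}^2+2(1+\eta)^2\sigma^2d\,\nu .$$
Use the triangle inequality and take the infimum over $B$ and $T$. This bounds both $\|\widehat B-B^\star\|_{\rm F}^2$ and $\lambda\|D(\widehat B-\widetilde B)\|_{2,1}$ by an absolute constant times $\mathcal R$. Substituting into (14) completes the proof. ∎

### E. Proofs of Corollaries 2 and 3

*Corollary 2.* Let $\Pi$ be the permutation matrix of an automorphism in the group. It permutes the rows of $D$ up to sign, so $\psi(\Pi F\Pi^\top,S)=\psi(F,S)$. The minimizer $H$ of $\psi(\cdot,S)$ is unique because $S\succ0$. Hence $\Pi H\Pi^\top=H$.

By transitivity, all the $m_\ell$ are equal. If they vanish, $H$ is the projection onto the null space of $D$. Otherwise (4) gives (7). Conversely, if $w$ solves (7), then by the same symmetry $(I+wL^{k+1})^{-1}$ satisfies (4), so it equals $H$. ∎

*Corollary 3.* Write $H_w=(I+wL)^{-1}$. The eigenvalues of $L$ are $2-2\cos(2\pi j/n)$. Comparing sums with integrals of piecewise monotone functions with values in $[0,1]$ gives, uniformly in $w$,
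$$\operatorname{tr}H_w=\frac{n}{\sqrt{1+4w}}+O(1),\qquad\operatorname{tr}H_w^2=\frac{n(1+2w)}{(1+4w)^{3/2}}+O(1).$$
Since $S=d\sigma^2I$, equation (7) reads
$$\theta^2=\frac{w^2}{n}\operatorname{tr}(LH_w^2)=\frac wn\operatorname{tr}(H_w-H_w^2)=\frac{2w^2}{(1+4w)^{3/2}}+O(w/n).$$
The function $w^2\operatorname{tr}(LH_w^2)/n$ increases with $w$. At $w=c\theta^4$ with $c>0$ fixed, it equals $(1+o(1))\sqrt c\,\theta^2/4$. Hence the solution satisfies
$$w\sim16\,\theta^4,\qquad\operatorname{tr}H^2\sim\frac{n}{16\,\theta^2}.$$

Let $w'$ be the solution with $\theta/10$ in place of $\theta$. The matrix $V=w'\Delta H_{w'}$ has rows of norm $\theta/10$, and $I-\Delta^\top V=H_{w'}$. Therefore $\nu=O(n/\theta^2)$. Taking $B=0$ and $T=\varnothing$ gives $\mathcal R=O(\sigma^2dn/\theta^2)$.

Theorem 3 with $\delta=1/n$ now yields $\|\widehat B-HE\|_{\rm F}^2=o_P(\sigma^2dn/\theta^2)$. Finally, $\|HE\|_{\rm F}^2/(\sigma^2d\operatorname{tr}H^2)$ has mean one and variance at most $2/d$, so it tends to one in probability. ∎
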